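\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{I}
\newcommand{\expect}[1]{\left\langle#1\right\rangle}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\nq}[1]{\|#1\|_{Q}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{mydef}{Definition}

\begin{document}

\title{Behavior of the Maximum Likelihood in Quantum State Tomography\\ with Finitely Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Scholten and Blume-Kohout proposed a replacement for the Wilks theorem that predicts the expected loglikelihood ratio at a rank-$r$ state in dimension $d$. Their derivation is approximate, and it assumes isotropic Fisher information and infinitely many samples. We prove a version that makes neither assumption. It concerns the uniform POVM, whose Fisher information at rank-deficient states is anisotropic, and at pure states is infinite. We find the whole limiting distribution of the statistic, show that it depends only on $r$ and $d$, and bound the distance to it after $N$ samples. For states whose nonzero eigenvalues are at least a constant times $1/r$, the relative error vanishes once $N\gg r^2d$, uniformly in $r$ and $d$. This can be far fewer samples than the model has parameters, and the condition is sharp. For $1\ll r\ll d$ and comparable eigenvalues, we also determine the statistic at every sample size: each eigenvalue contributes an explicit amount that rises from $0$ to $6d$, with a phase transition on the way.
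\end{abstract}

\maketitle

A tomographer who fits a density matrix to data needs to know how good a fit can be produced by noise alone. That number sets the size of likelihood-ratio confidence regions, and it sets the threshold for preferring a larger Hilbert space to a smaller one. For regular models, the Wilks theorem \cite{Wilks} supplies it by counting parameters. For quantum states of low rank the count is badly wrong, because positivity prevents most of the parameters from fitting anything. Scholten and Blume-Kohout \cite{SBK} quantified this effect in an idealized setting, and found that the count $d^2-1$ should be replaced by roughly $6rd$.

Their formula is most useful when $d$ is large, which is also when the limit of infinitely many samples is hardest to reach. It also presumes a measurement that is equally sensitive in all directions of state space. This leads to the question we study: \emph{Is the formula true for the likelihood of an actual measurement, and how many samples does it take?}

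Section~\ref{sec:intro} reviews the available null theories. Section~\ref{sec:povm} describes the uniform POVM and explains why they do not cover it. In Section~\ref{sec:framework} we state our two theorems and develop the tools for proving them. Section~\ref{sec:wilks} establishes the finite-sample replacement for the Wilks theorem, and Section~\ref{sec:small} works out what happens when there are too few samples for it to apply.

\section{Introduction - Null Theories and Sample Size}
\label{sec:intro}

Let $\M_d$ be the set of $d\times d$ density matrices, and let $\cL(\rho)$ be the likelihood of the outcomes obtained from $N$ copies of $\rho_0\in\M_d$. Our subject is the \emph{loglikelihood ratio statistic}
\[
\lambda=\lambda(\rho_0,\M_d)=2\log\frac{\max_{\rho\in\M_d}\cL(\rho)}{\cL(\rho_0)}.
\]
The statistic that compares two models is a difference of two such terms. Throughout, $\rho_0$ has rank $r<d$ and nonzero eigenvalues $p_1\geq\dots\geq p_r$, and $n=d-r$.

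When $d$ is fixed, the model is regular, and $N\to\infty$, $\lambda$ converges to the squared length of a Gaussian vector projected onto a tangent cone, in the metric given by the Fisher information \cite{Chernoff,Shapiro}. Concordet \cite{Concordet} gives a recent treatment of such limits for semidefinite models. Ref.~\cite{SBK} evaluated the mean of the limit, assuming that the Fisher information is \emph{isotropic}, i.e., proportional to the Hilbert-Schmidt metric. The result can be written using the semicircle integral
\begin{align*}
\bar F(z)&=\frac1{2\pi}\int_z^{2\sqrt n}(x-z)^2\sqrt{4n-x^2}\,dx\\
&=\frac{n(n+z^2)}{\pi}\arccos\frac{z}{2\sqrt n}-\frac{z(z^2+26n)}{24\pi}\sqrt{4n-z^2}.
\end{align*}
It says that $\expect\lambda\approx\Lambda(r,d)$, where
\begin{equation}
\label{eq:Lambda}
\Lambda(r,d)=2rd-r^2+\min_{0\leq z\leq2\sqrt n}\left\{rz^2+\bar F(z)\right\}.
\end{equation}
(Ref.~\cite{SBK} uses a series approximation to the minimizing $z$, suitable for $r\ll d$. We keep the exact minimizer.) The derivation replaces several random quantities by typical values, and its accuracy was checked numerically. Formulas of this type also arise as statistical dimensions of cones in compressed sensing \cite{ALMT,DGM}.

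Acharya, Kypraios and Gu\c{t}\u{a} \cite{AKG} carried the method over to projected least squares with the uniform POVM, and noted that the corresponding theory for maximum likelihood (ML) is incomplete. Finite-sample error bounds, up to constant factors, are known for convex and least-squares estimators \cite{KRT,GKKT} and for ML restricted to pure states \cite{YXZ}. A null theory needs the constant itself. General versions of the Wilks theorem in growing dimension \cite{Portnoy,Spokoiny} concern interior points, and require more samples than parameters. We know of no earlier result that determines $\lambda$ in tomography when $d$ grows with $N$.

\section{The Uniform POVM and the Breakdown of Isotropy}
\label{sec:povm}

The \emph{uniform} (or covariant) POVM measures each copy in its own Haar-random basis. Its outcome is a unit vector $\psi$, with density $d\,\psi^\dagger\rho_0\psi$ on the sphere. Likelihood ratios do not depend on the length of $\psi$. So we may multiply it by an independent random length, and take the outcome to be a vector $g\in\mathbb C^d$ with density
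\[
q=g^\dagger\rho_0g
\]
relative to the standard complex Gaussian measure. We write $\E_0$ for averages over that Gaussian, and $\E$ or $\expect{\cdot}$ for true expectations. For a single outcome, $\E[\,\cdot\,]=\E_0[q\,\cdot\,]$.

Split $g=(u,w)$ along the support and kernel of $\rho_0$, and put $s=|u|^2$ and $\hat u=u/|u|$. Under $\E_0$ the variables $s,\hat u,w$ are independent, and $s$ has the Gamma distribution of shape $r$. A traceless Hermitian matrix has the block form
\[
X=\begin{pmatrix}A-(t/r)\Id&B^\dagger\\B&D\end{pmatrix},\qquad \Tr A=0,\quad t=\Tr D.
\]
It is convenient to let $V$ be the space of \emph{all} quadruples $X=(A,B,t,D)$ with $\Tr A=0$, so that matrices form the hyperplane $t=\Tr D$. The Hilbert-Schmidt norm and the function $g^\dagger Xg$ extend to $V$ as
\begin{align}
\nonumber \|X\|^2&=\|A\|^2+2\|B\|^2+t^2/r+\|D\|^2,\\
\label{eq:f} f_X&=u^\dagger Au+2\operatorname{Re}w^\dagger Bu+t(1-s/r)+(w^\dagger Dw-\Tr D).
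\end{align}
Here $\E_0f_X=0$ and $\E_0f_X^2=\|X\|^2$. The tangent cone is $T=\{X:t=\Tr D,\ D\geq0\}$. It contains $\M_d-\rho_0$, and
\begin{equation}
\label{eq:lambda}
\lambda=2\max_{X\in\M_d-\rho_0}\sum_{i=1}^N\log\left(1+f_X(g_i)/q_i\right).
\end{equation}

There are three obstacles to applying the existing theory. First, the Fisher information $\E_0[f_X^2/q]$ is anisotropic and depends on the spectrum of $\rho_0$. Second, $\E_0[1/q]=\infty$ at a pure state, so the Fisher information is infinite in the directions that positivity constrains. Third, when $N<d^2-1$ the loglikelihood is constant along some directions. There is then no well-defined unconstrained ML estimate to project, and a quadratic approximation cannot hold on the whole space of matrices.

\section{Generalizing Isotropy to Deal with Finite Data}
\label{sec:framework}

We meet the first obstacle with a condition weaker than isotropy, the second by truncating rare outcomes, and the third by approximating the likelihood only inside $T$. We assume that
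\begin{equation}
\label{eq:K}
p_r\geq\frac1{Kr}
\end{equation}
for a number $K\geq1$. Every state satisfies this for some $K$. Positive constants $c,C,C_0,\dots$ depend only on $K$, and $c,C$ may change from line to line.

\subsection{Definitions and Overview of Results}

\begin{mydef}[Kernel isotropy]
A positive definite quadratic form $Q$ on $V$ is kernel-isotropic if
\[
Q(X)=Q'(A,B)+v\left(t^2/r+\|D\|^2\right)
\]
for some $v>0$ and some quadratic form $Q'$.
\end{mydef}

\begin{mydef}[The null distribution]
Let $G$ be a $\mathrm{GUE}(n)$ matrix, with density proportional to $e^{-\Tr G^2/2}$, and let $\xi\sim\mathcal N(0,1)$. Set
\[
\lambda_{r,d}=\chi^2_{2rd-r^2-1}+\lambda_{\ker},\qquad
\lambda_{\ker}=\min_{z\in\mathbb R}\left\{(\sqrt r\,z+\xi)^2+\Tr(G-z)_+^2\right\},
\]
where $G$, $\xi$ and the $\chi^2$ variable are independent, and $(\cdot)_+$ is the positive part.
\end{mydef}

Our main result compares the exact statistic \eqref{eq:lambda} with $\lambda_{r,d}$. Its accuracy is measured by
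\[
\omega=\sqrt{\frac{r^2d}{N}}+\omega_0,\qquad
\omega_0=\begin{cases}(rd/N)^{1/9}&r\geq2,\\ \left(\log(N/d)\right)^{-1/4}&r=1.\end{cases}
\]

\begin{thm}
\label{thm:main}
Let $1\leq r<d$, let $\rho_0$ satisfy \eqref{eq:K}, and measure $N\geq2r^2d$ copies with the uniform POVM. Then $\lambda$ and $\lambda_{r,d}$ can be defined on one probability space so that
\begin{equation}
\label{eq:main}
\E|\lambda-\lambda_{r,d}|\leq C\omega\,rd.
\end{equation}
Moreover,
\begin{equation}
\label{eq:mean}
\left|\expect\lambda-\Lambda(r,d)\right|\leq C(1+\omega\,rd),\qquad
\E\left|\frac{\lambda}{\Lambda(r,d)}-1\right|\leq C\left(\omega+\frac1{\sqrt{rd}}\right).
\end{equation}
\end{thm}

For any fixed rank-deficient state, it follows that $\lambda$ converges in distribution to $\lambda_{r,d}$, whatever the spectrum. When $d\to\infty$, it follows that $\lambda/\Lambda(r,d)\to1$ as soon as $N/(r^2d)\to\infty$, however slowly, with no restriction on $r/d$. For example, a pure state has $\lambda=(6+o(1))d$ once $N\gg d$.

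The second theorem shows that $r^2d$ is the right scale. Define
\[
\phi(b)=\begin{cases}4b-b^2&0\leq b\leq1,\\ 6-4/b+1/b^2&b\geq1.\end{cases}
\]

\begin{thm}
\label{thm:small}
Measure $N$ copies of $\rho_0$ with the uniform POVM.
\begin{itemize}
\item[(a)] For every state and every $N$, $\expect\lambda\leq2Np_1+C\sqrt{Nd}$, with an absolute constant $C$.
\item[(b)] Suppose $r\to\infty$, $r/d\to0$, and $1/(Kr)\leq p_j\leq K/r$ for all $j$. Then, for every sequence of sample sizes,
\[
\E\Big|\lambda-d\sum_{j=1}^r\phi\big(p_j\sqrt{N/d}\big)\Big|=o(rd).
\]
\end{itemize}
\end{thm}

Consider a state with equal nonzero eigenvalues, and put $\theta=r^2d/N$. Since $\Lambda\geq rd$, part (a) shows that Equation~\eqref{eq:Lambda} overestimates $\expect\lambda$ by at least a factor of two when $\theta$ exceeds a constant, at every rank. In the setting of part (b), where $\Lambda=(6+o(1))rd$, we have $\expect\lambda/\Lambda\to1$ \emph{if and only if} $\theta\to0$. For $\theta\leq1$ the shortfall is $(4\sqrt\theta-\theta+o(1))rd$, so the first term of $\omega$ cannot be improved.

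\subsection{Technical Details}

We will use three standard facts \cite{Vershynin,Pisier,Janson}. A polynomial of degree at most two in Gaussian variables satisfies $\|f\|_{L^k}\leq k\|f\|_{L^2}$ for $k\geq2$ (hypercontractivity). A locally Lipschitz function of a standard Gaussian vector satisfies $\|f-\E f\|_{L^k}\leq C\|\nabla f\|_{L^k}$ for $k=2,4$ (the Poincar\'e inequality). Finally, if $W$ is a standard complex Gaussian matrix with $n$ rows and $J$ is a fixed Hermitian matrix, then Bernstein's inequality and a net of the sphere give
\begin{equation}
\label{eq:wishart}
\big\|\,\op{WJW^\dagger-(\Tr J)\Id}\,\big\|_{L^{2n}}\leq C\left(\sqrt n\,\|J\|+n\op J\right).
\end{equation}

\subsubsection{Kernel Isotropy Determines the Null Distribution}

A \emph{Gaussian form with variance $Q$} is a centered Gaussian linear functional $Z$ on $V$ with $\E Z(X)^2=Q(X)$. The calculation in the next lemma is the eigenvalue truncation of Refs.~\cite{Smolin,SBK}, written in dual form.

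\begin{lem}
\label{lem:cone}
If $Q$ is kernel-isotropic and $Z$ is a Gaussian form with variance $Q$, then $\max_{X\in T}\{2Z(X)-Q(X)\}$ is distributed as $\lambda_{r,d}$.
\end{lem}

\begin{proof}
We can write $Z=Z'(A,B)+\sqrt v\,(\xi t/\sqrt r+\Tr GD)$, with $Z',\xi,G$ independent. The pair $(A,B)$ is unconstrained and has $2rd-r^2-1$ real coordinates, so maximizing over it gives the $\chi^2$ term. After rescaling $D$ by $\sqrt v$, it remains to maximize
\begin{equation}
\label{eq:primal}
\left[2\Tr(G-z)D-\|D\|^2\right]+\left[2(\sqrt r\,z+\xi)t/\sqrt r-t^2/r\right]
\end{equation}
over $D\geq0$, with $t=\Tr D$. This expression does not depend on $z$. Its two brackets are at most $\Tr(G-z)_+^2$ and $(\sqrt r\,z+\xi)^2$. Both bounds are attained at $D=(G-z)_+$ when $z$ solves $rz+\sqrt r\,\xi=\Tr(G-z)_+$. Hence the maximum is $\lambda_{\ker}$.
\end{proof}

For equal nonzero eigenvalues, the Fisher information of the uniform POVM was computed in Ref.~\cite{BGK}. The part that matters here has the same shape for every spectrum.

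\begin{lem}
\label{lem:fisher}
For $r\geq2$, the Fisher information $Q(X)=\E_0[f_X^2/q]$ is kernel-isotropic, with $v=\E_0[1/q]\in[1,2K]$. Also $Q(X)\geq c\|X\|^2$.
\end{lem}

\begin{proof}
We have $q=s\,\hat u^\dagger\rho_0\hat u\geq s/(Kr)$, $\E_0q=1$ and $\E_0[1/s]=1/(r-1)$. These give the bounds on $v$. Now expand $f_X^2/q$ using Equation~\eqref{eq:f}. Averaging over $w$ removes every cross term that involves $B$ or $D$. The cross term between $A$ and $t$ vanishes because $u^\dagger Au/q$ depends only on $\hat u$, while $\E_0[1-s/r]=0$. The $D$ term contributes $v\|D\|^2$. The $t$ term contributes $vt^2/r$, because
\[
\E_0\frac{(1-s/r)^2}{s}=\frac1{r-1}-\frac1r=\frac1r\,\E_0\frac1s.
\]
Finally, $\|X\|^4\leq Q(X)\,\E_0[f_X^2q]\leq C\,Q(X)\|X\|^2$, by Cauchy-Schwarz, hypercontractivity and $\E_0q^2\leq2$.
\end{proof}

Some assumption on the measurement is unavoidable. If we fix $s=r$ in the reference measure, we obtain another informationally complete POVM. Its Fisher information lacks the term $t^2/r$. The kernel then contributes $\E\Tr G_+^2=n^2/2$ to the mean of the limit, which is far more than $6rd$ when $r\ll d$.

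\subsubsection{Truncating the Rare Outcomes}

For a cutoff $M$, define $a=\min(1/q,M)$ and $y_X=af_X$. We measure $X$ in the norm $\nq X=Q(X)^{1/2}$, and introduce two scales $\beta$ and $\eta$, as follows:
\[
\begin{array}{llll}
r\geq2:\quad&Q\text{ as in Lemma~\ref{lem:fisher}},\quad&\beta=M,&\eta=1/M;\\[2pt]
r=1:&Q=2\|B\|^2+(\log M)(t^2+\|D\|^2),\quad&\beta=M/\sqrt{\log M},\quad&\eta=1/\log M.
\end{array}
\]
In both cases $Q$ is kernel-isotropic, $M/\sqrt v\leq\beta$, and $\nq X\geq c\|X\|$ for large $M$.

\begin{lem}
\label{lem:moments}
For $M\geq10K$, $X\in V$ and $k\geq2$,
\begin{gather}
\label{eq:bern}\E|y_X|^k\leq(Ck)^k\beta^{k-2}\nq X^k,\\
\label{eq:bias}|\E y_X|\leq C(\eta/\beta)\nq X,\qquad \left|\E y_X^2-\nq X^2\right|\leq C\eta\nq X^2,\\
\label{eq:rare}\E\left[(Mq)^{-1};\,q<1/M\right]\leq C\eta/\beta^2.
\end{gather}
\end{lem}

\begin{proof}
Note that $\E y_X=\E_0[(qa-1)f_X]$, and that the left side of \eqref{eq:rare} is $\Pr_0(q<1/M)/M$.

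\emph{Case 1}: $r\geq2$. Conditionally on any value $s\leq r$, the $L^k$ norm of $f_X$ under $\E_0$ is at most $C(k+\sqrt r)\|X\|$. For the $t$ and $D$ terms this is immediate. For the other two it follows from Jensen's inequality and hypercontractivity, because
\[
r\,\hat u^\dagger A\hat u=\E_0[u^\dagger Au\,|\,\hat u],\qquad
(\E_0\sqrt s)\,w^\dagger B\hat u=\E_0[w^\dagger Bu\,|\,\hat u,w],
\]
and $\E_0\sqrt s\geq c\sqrt r$. Also, for $\delta\leq1/10$,
\begin{equation}
\label{eq:gamma}
\E_0[r/s;\,s<\delta r]\leq\frac r{r-1}\,\frac{(\delta r)^{r-1}}{(r-1)!}\leq2e^r\delta^{r-1}\leq C\delta e^{-r}.
\end{equation}
Now $\E|y_X|^k\leq KM^{k-2}\,\E_0[|f_X|^kr/s]$. On $s\geq r/10$ use hypercontractivity. On $s<r/10$ use the conditional bound, \eqref{eq:gamma}, and $r^{k/2}e^{-r}\leq k^k$. This proves \eqref{eq:bern}.

The event $q<1/M$ implies $s<Kr/M$. So \eqref{eq:gamma} with $\delta=K/M$ gives
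\[
\E_0[1/q;\,q<1/M]\leq C/M,\qquad \E_0[f_X^2/q;\,q<1/M]\leq C\|X\|^2/M.
\]
The second estimate bounds $\nq X^2-\E y_X^2$. Inserting $1\leq1/(Mq)$ on this event and using Cauchy-Schwarz gives $|\E y_X|\leq C\|X\|/M^2$ and $\Pr_0(q<1/M)\leq C/M^2$.

\emph{Case 2}: $r=1$. Here $A=0$, and $q=s$ has density $se^{-s}$ under $\E$. We have
\[
\E[y_X^2\,|\,s]=a^2\left[2s\|B\|^2+(1-s)^2t^2+\|D\|^2\right].
\]
Direct integration gives $\E[a^2s]=1+O(1/M)$, while $\E a^2$ and $\E[a^2(1-s)^2]$ both equal $\log M+O(1)$. Also $|\E y_X|\leq|t|/M$ and $\Pr_0(q<1/M)\leq1/M$. These prove \eqref{eq:bias} and \eqref{eq:rare}. The display is at most $C\beta^2\nq X^2$ for all $s$, so hypercontractivity in $w$ gives $\E|y_X|^k\leq(Ck)^k(\beta\nq X)^{k-2}\,\E y_X^2$. This proves \eqref{eq:bern}.
\end{proof}

\subsubsection{The Size of the Tangent Cone}

Let $\cK=\{X\in T:\nq X\leq1\}$. Although $\cK$ has dimension $d^2-1$, it can be handled as if its dimension were $O(rd)$. The argument is a familiar one in compressed sensing \cite{CP}.

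\begin{lem}
\label{lem:net}
There is a set $\cN\subset V$ of at most $e^{Crd}$ points, each with $\nq X\leq C$, such that $\cK\subset\conv\cN$.
\end{lem}

\begin{proof}
The triple $(A,B,t)$ lies in a Euclidean unit ball of dimension at most $2rd$. That ball is contained in twice the convex hull of a $1/2$-net.

Next, $D'=\sqrt vD\geq0$ has $\|D'\|\leq1$ and $\Tr D'\leq\sqrt r$. Split its eigenvalues, in decreasing order, into groups of $r$. The norm of each group after the first is at most the trace of the preceding group divided by $\sqrt r$. So the norms sum to at most $2$, and $D'\in2\conv\mathcal R$, where $\mathcal R$ is the set of Hermitian matrices of rank at most $r$ and norm at most $1$. The usual volume argument \cite{CP} gives a $1/4$-net $\mathcal R'\subset\mathcal R$ with at most $e^{Crn}$ points. A difference of two elements of $\mathcal R$ has rank at most $2r$, so $\mathcal R\subset\mathcal R'+\frac12\conv\mathcal R$. Comparing support functions gives $\conv\mathcal R\subset2\conv\mathcal R'$. Take $\cN$ to be the product of the two rescaled nets.
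\end{proof}

For a linear functional $Y$ on $V$, define
\[
\|Y\|_*=\sup_{X\in\cK}|Y(X)|,\qquad
\lambda[Y]=\max_{X\in\M_d-\rho_0}\left\{2\sqrt N\,Y(X)-N\nq X^2\right\}.
\]
Since $X=0$ is allowed, the maximizer has $\sqrt N\nq X\leq2\|Y\|_*$. Therefore
\begin{equation}
\label{eq:lip}
0\leq\lambda[Y]\leq\|Y\|_*^2,\qquad
|\lambda[Y]-\lambda[Y']|\leq4\left(\|Y\|_*+\|Y'\|_*\right)\|Y-Y'\|_*.
\end{equation}
If $Z$ is a Gaussian form with variance at most $Q$, a union bound over $\cN$ gives
\begin{equation}
\label{eq:gausstail}
\Pr\left(\|Z\|_*>C\sqrt m\right)\leq e^{-m}\qquad\text{for all }m\geq rd.
\end{equation}

\subsubsection{The Loglikelihood is Nearly Quadratic on the Cone}

Fix $m\geq rd$, put $R=\sqrt{m/N}$, and suppose that $R\leq R_0$ for a sufficiently small constant $R_0$. Choose the cutoff $M$ to be the large solution of $\eta=(\beta R)^3$, and set $\gamma=\beta R$. Then
\begin{equation}
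\label{eq:gam}
\eta=\gamma^3,\qquad \gamma=R^{1/4}\quad(r\geq2),\qquad \gamma\asymp\left(\log(1/R)\right)^{-1/3}\quad(r=1).
\end{equation}
By decreasing $R_0$ we can make $\gamma$ as small as we need. Write $y_i(X)=y_X(g_i)$, and define the truncated score and the cost of truncation by
\[
S(X)=\frac1{\sqrt N}\sum_i\left(y_i(X)-\E y_X\right),\qquad
U=\sum_{i:\,q_i<1/M}\log\frac e{Mq_i}.
\]
Since $N\eta/\beta^2=\gamma m$, Equation~\eqref{eq:rare} and Jensen's inequality give
\begin{equation}
\label{eq:U}
\E e^U\leq e^{C\gamma m},\qquad \E U\leq C\gamma m.
\end{equation}

\begin{lem}
\label{lem:quad}
With probability at least $1-3e^{-m}$,
\[
\|S\|_*\leq C\sqrt m,\qquad \lambda\leq Cm+2U,\qquad
|\lambda-\lambda[S]|\leq C(\gamma m+U)\log(1/\gamma).
\]
\end{lem}

\begin{proof}
\emph{Step 1: The linear term.} Let $\epsilon_i$ be independent random signs. For $X\in\cN$, expanding the exponential and using \eqref{eq:bern} shows that $\E e^{\pm R(y_X-\E y_X)}$ and $\E e^{R\epsilon_1y_X}$ are at most $e^{CR^2}$. By Lemma~\ref{lem:net},
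\begin{equation}
\label{eq:mgf}
\E\exp\left(\sqrt m\,\|S\|_*\right)\leq e^{Cm},\qquad
\E\exp\Big(R\sup_{\cK}\Big|\sum_i\epsilon_iy_i\Big|\Big)\leq e^{Cm}.
\end{equation}
So $\|S\|_*\leq C_1\sqrt m$ with probability at least $1-e^{-m}$. Let $\cB=4C_1R\,\cK$.

\emph{Step 2: The nonlinear term.} By \eqref{eq:bern} there is a constant $c_0\leq1$ such that, with $\alpha=c_0/\gamma$,
\begin{equation}
\label{eq:exp}
\E\left[y_X^2e^{\alpha|y_X|}\right]\leq CR^2\qquad\text{for }X\in4C_1R\conv\cN.
\end{equation}
Put $\tau=2\alpha^{-1}\log(1/\gamma)$, so that $\gamma\leq\tau\leq1/4$ and $e^{-\alpha\tau}=\gamma^2$. Let $\Psi(y)$ equal $y-\log(1+y)$ on $[-\tau,\tau]$, and continue it along its tangent lines outside that interval. Then $\Psi$ is convex and $2\tau$-Lipschitz, and $\Psi(0)=0$. Convexity also gives
\begin{equation}
\label{eq:Psi}
0\leq y-\log(1+y)-\Psi(y)\leq2\log(1/\tau)\,(|y|-\tau)_+,
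\end{equation}
where the first inequality holds for $y\geq-1$ and the second for $y\geq\tau-1$. (For $y<-\tau$, use the chord over $[\tau-1,-\tau]$.)

We claim that each of the following holds with probability at least $1-e^{-m}$:
\begin{equation}
\label{eq:unif}
\sup_{\cB}\Big|\sum_i\big(\Psi(y_i)-\E\Psi(y_i)\big)\Big|\leq C\tau m,\qquad
\sup_{\cB}\sum_i(|y_i|-\tau)_+\leq C\gamma m.
\end{equation}
By symmetrization and the contraction principle \cite[Theorem 4.12]{LT}, the exponential moments of the first supremum are at most those of $8\tau\sup_{\cB}|\sum_i\epsilon_iy_i|$. So the first claim follows from \eqref{eq:mgf}. The second sum is convex in $X$, so it suffices to bound it on $4C_1R\,\cN$. There, \eqref{eq:exp} gives
\[
\E e^{\alpha(|y_X|-\tau)_+}\leq1+C\gamma^2\tau^{-2}R^2\leq e^{CR^2},
\]
and a union bound proves the second claim.

Next, $|\Psi(y)-y^2/2|\leq C|y|^3+Cy^2\mathbf 1_{|y|>\tau}$. Together with \eqref{eq:bern}, \eqref{eq:bias} and \eqref{eq:exp}, this gives
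\[
\left|\E\Psi(y_X)-\tfrac12\nq X^2\right|+|\E y_X|\leq C\gamma R^2\qquad(X\in\cB).
\]
From now on we work on the intersection of our three events. There, the concave function $\Phi(X)=2\sum_i[y_i(X)-\Psi(y_i(X))]$ satisfies
\begin{equation}
\label{eq:Phi}
\left|\Phi(X)-2\sqrt N\,S(X)+N\nq X^2\right|\leq C\tau m\qquad(X\in\cB).
\end{equation}

\emph{Step 3: Upper bound.} If $X\in T$ and $\nq X=4C_1R$, then $\Phi(X)\leq-8C_1^2m+C\tau m<0$. Since $\Phi$ is concave and $\Phi(0)=0$, it is negative on all of $T\setminus\cB$. When $q<1/M$, we have $1+f_X/q\leq(1+y_X)/(Mq)$. Otherwise $f_X/q=y_X$. So \eqref{eq:lambda}, \eqref{eq:Psi} and \eqref{eq:Phi} give
\[
\lambda\leq2U+\max_{\M_d-\rho_0}\Phi\leq2U+\lambda[S]+C\tau m.
\]
Also $\lambda[S]\leq C_1^2m$, by \eqref{eq:lip}.

\emph{Step 4: Lower bound.} Let $X_0\in\cB$ attain $\lambda[S]$, and let $X=(1-\tau)X_0$. By concavity, the quadratic objective at $X$ is at least $(1-\tau)\lambda[S]$. Because $\rho_0+X_0$ is a state, $f_X/q\geq\tau-1$. The number $y_X$ lies between $0$ and $f_X/q$. So $y_X\geq\tau-1$, and each truncated outcome satisfies $\log(1+f_X/q)\geq\log(1+y_X)-\log(1/\tau)$. There are at most $U$ such outcomes. Using \eqref{eq:Psi}--\eqref{eq:Phi},
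\[
\lambda\geq\Phi(X)-C(\gamma m+U)\log(1/\tau)\geq\lambda[S]-C(\gamma m+U)\log(1/\gamma).\qedhere
\]
\end{proof}

Letting $m$ vary gives a tail bound that holds at every sample size.

\begin{lem}
\label{lem:tail}
For all $N$ and all $m\geq rd$, $\Pr(\lambda>Cm)\leq4e^{-m}$. In particular, $\|\lambda\|_{L^2}\leq Crd$.
\end{lem}

\begin{proof}
For $m\leq R_0^2N$, use Lemma~\ref{lem:quad} and \eqref{eq:U}. For larger $m$, use $\log x\leq x$ to get
\[
\lambda/2\leq\Big\|\sum_ig_ig_i^\dagger\Big\|_{\mathrm{op}}+\sum_i\log(1/q_i).
\]
Since $\E[1/q]=1$, the last sum exceeds $m$ with probability at most $e^{-m}$. For a unit vector $x$, Cauchy-Schwarz gives $\E e^{|x^\dagger g|^2/4}\leq2$. A net of the sphere then shows that the operator norm is at most $C(N+d+m)\leq Cm$, except with probability $e^{-m}$.
\end{proof}

\subsubsection{The Score is Nearly Gaussian on the Cone}

The kernel block of the score is a weighted Wishart matrix. On $\cK$ the matrix $D$ has small trace norm, so we only need to approximate that block in operator norm. We do so with a martingale embedding, a technique used for central limit theorems in Ref.~\cite{EMZ}.

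\begin{lem}
\label{lem:gue}
Let $W$ be an $n\times N$ standard complex Gaussian matrix, and let $J\geq0$ be a fixed $N\times N$ matrix. Then $H=WJW^\dagger-(\Tr J)\Id$ can be coupled with a $\mathrm{GUE}(n)$ matrix $G$ so that
\[
\E\big\|H-\|J\|\,G\big\|_{\mathrm{op}}\leq Cn\op J.
\]
\end{lem}

\begin{proof}
Scale so that $\op J=1$. If $\|J\|^2<n$, an independent $G$ works, by \eqref{eq:wishart}. Otherwise $J$ has rank at least $n$. Realize $W$ as the value at time $1$ of a complex matrix Brownian motion $W_x$. The matrix $\Theta_x=W_xJ^2W_x^\dagger$ is almost surely invertible for each $x>0$, and $\Theta_x^{-1/2}W_xJ$ has orthonormal rows. By L\'evy's characterization, $d\Gamma_x=\Theta_x^{-1/2}W_xJ\,dW_x^\dagger$ defines an $n\times n$ complex Brownian motion. It\^o's formula gives the first equation below, and the second defines a $\mathrm{GUE}(n)$ matrix:
\[
H=\int_0^1\Theta_x^{1/2}\,d\Gamma_x+\text{h.c.},\qquad G=\int_0^1\sqrt x\,d\Gamma_x+\text{h.c.}
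\]
Put $E_x=\Theta_x^{1/2}-\sqrt x\,\|J\|\,\Id$, which is distributed as $\sqrt xE_1$. We have $\op{E_1}\leq\op{\Theta_1-\|J\|^2\Id}/\|J\|$. By \eqref{eq:wishart} applied to $J^2$, the $L^{2n}$ norm of $\op{E_x}$ is therefore at most $C\sqrt n$.

The $L^k$ norm of a continuous martingale is at most $C\sqrt k$ times the $L^k$ norm of the square root of its quadratic variation \cite{Davis}. So for fixed unit vectors $\psi,\psi'$, the variable $\psi^\dagger(\int_0^1E_x\,d\Gamma_x)\psi'$ has $L^{2n}$ norm at most $Cn$. Maximizing over a net of $e^{Cn}$ pairs multiplies an $L^{2n}$ bound by a constant, and the lemma follows.
\end{proof}

The remaining coordinates are handled by a theorem of Bonis \cite[Theorem 1]{Bonis}. If $\zeta_1,\dots,\zeta_N\in\mathbb R^k$ are i.i.d., centered, and have identity covariance, then $N^{-1/2}\sum_i\zeta_i$ can be coupled with a standard Gaussian vector at $L^2$ distance at most
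\begin{equation}
\label{eq:bonis}
14\,k^{1/4}\,\big\|\E[\zeta_1\zeta_1^T|\zeta_1|^2]\big\|^{1/2}/\sqrt N.
\end{equation}

\begin{lem}
\label{lem:score}
In the setting of Lemma~\ref{lem:quad}, $S$ can be coupled with a Gaussian form $Z$ with variance $Q$ so that $\E\|S-Z\|_*\leq C\gamma\sqrt{rd}$.
\end{lem}

\begin{proof}
First restrict $S$ to the subspace $D=0$, which has dimension $k\leq2rd$, and use $Q$-orthonormal coordinates. By \eqref{eq:bias}, the covariance of a summand is within $C\eta$ of the identity in operator norm. By \eqref{eq:bern}, its unit marginals have fourth moments at most $C\beta^2$. After standardizing, the matrix in \eqref{eq:bonis} has operator norm at most $Ck\beta^2$. So this part of $S$ can be coupled with a standard Gaussian $Z'$ at $L^2$ distance at most
\[
Ck\beta/\sqrt N+C\eta\sqrt k\leq C\gamma\sqrt{rd}.
\]
We generate $Z'$ from this part of $S$ and independent auxiliary randomness.

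The rest of $S$ is $N^{-1/2}\Tr HD$, where $H=WJW^\dagger-(\Tr J)\Id$, the matrix $W$ has columns $w_i$, and $J=\operatorname{diag}(a_1,\dots,a_N)$. Note that $W$ is standard Gaussian and independent of the $u_i$. We must couple $H$ with a GUE matrix that is independent of $Z'$.

Let $P$ be the $r\times N$ matrix with columns $a_iu_i$, and let $\Pi$ project onto the range of $P^\dagger$. The first part of $S$ depends only on the $u_i$ and on $PW^\dagger=P(W\Pi)^\dagger$. Define $H'$ like $H$, but with $J'=(\Id-\Pi)J(\Id-\Pi)$. Given the $u_i$, it is independent of $W\Pi$. Applying Lemma~\ref{lem:gue} conditionally, with fresh randomness, gives a $\mathrm{GUE}(n)$ matrix $G$ that is independent of $Z'$ and satisfies $\E\op{H'-\|J'\|G}\leq CnM$.

The matrix $J-J'$ has rank at most $2r$ and operator norm at most $M$. So $\|J-J'\|\leq\sqrt{2r}\,M$, and $\E\op{H-H'}\leq CdM$ by \eqref{eq:wishart}. Equation~\eqref{eq:bias}, applied to $X=(0,0,0,D)$, gives $|\E a^2-v|\leq C\eta v$. Also $\operatorname{Var}(a^2)\leq CM^2v$. Hence
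\[
\E\left|\|J\|-\sqrt{Nv}\right|\leq\frac{\E\left|\sum_ia_i^2-Nv\right|}{\sqrt{Nv}}\leq C\eta\sqrt{Nv}+CM.
\]
Since $G$ is independent of $J$ and $\E\op G\leq C\sqrt n$, these estimates combine to give
\[
\E\op{H-\sqrt{Nv}\,G}\leq CdM+C\eta\sqrt{Nvd}.
\]
Set $Z=Z'(A,B,t)+\sqrt v\Tr GD$, which has variance $Q$. On $\cK$ we have $D\geq0$ and $\Tr D\leq\sqrt{r/v}$. So the kernel block adds at most $C\sqrt{rd}\,(\beta\sqrt{d/N}+\eta)\leq C\gamma\sqrt{rd}$ to $\E\|S-Z\|_*$.
\end{proof}

\section{A Finite-Sample Wilks Theorem for Quantum State Space}
\label{sec:wilks}

We now prove Theorem~\ref{thm:main}. There are three steps: replace the data by a Gaussian, replace state space by its tangent cone, and compute the mean of what remains.

\subsection{Replacing the Data by a Gaussian}

Suppose $N\geq C_0rd$ for a large constant $C_0$, and set $m=2rd\log(1/\omega_0)$. Then $rd\leq m\leq R_0^2N$. This choice fixes $M$ and $Q$, and we take $Z$ from Lemma~\ref{lem:score}.

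\begin{lem}
\label{lem:gauss}
$\E|\lambda-\lambda[Z]|\leq C\omega_0\,rd$.
\end{lem}

\begin{proof}
Consider the event on which Lemma~\ref{lem:quad} holds and $\|Z\|_*\leq C\sqrt m$. By \eqref{eq:lip}, \eqref{eq:U} and Lemma~\ref{lem:score}, it contributes at most $C\gamma m\log(1/\gamma)$ to the expectation. By \eqref{eq:gam}, $\gamma$ is $\omega_0^{9/8}$ for $r\geq2$ and $\omega_0^{4/3}$ for $r=1$, up to constants and powers of $\log(1/\omega_0)$. So this contribution is at most $C\omega_0rd$.

The complementary event has probability at most $4e^{-m}\leq4\omega_0^2$. Both $\lambda$ and $\lambda[Z]$ have $L^2$ norm at most $Crd$, by Lemma~\ref{lem:tail} and \eqref{eq:gausstail}. Cauchy-Schwarz completes the proof.
\end{proof}

\subsection{Replacing State Space by the Tangent Cone}

So far we have needed only $N\gg rd$. The extra factor of $r$ comes from the curvature of state space. Let $\lambda_T$ be the maximum of $2\sqrt NZ(X)-N\nq X^2$ over $T$. By Lemma~\ref{lem:cone}, it is distributed as $\lambda_{r,d}$.

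\begin{lem}
\label{lem:curv}
If also $\theta=r^2d/N\leq1/2$, then $\E|\lambda_T-\lambda[Z]|\leq C\omega\,rd$.
\end{lem}

\begin{proof}
Clearly $\lambda[Z]\leq\lambda_T\leq\|Z\|_*^2$. Let $X=(A,B,t,D)$ attain $\lambda_T$, and put $\zeta=\op A+\op B+t/r$. The pair $(A,B)$ is centered Gaussian, with covariance at most $C/N$ in Hilbert-Schmidt coordinates. Also $t/r\leq C\|Z\|_*/\sqrt{rN}$. A net of the sphere and \eqref{eq:gausstail} therefore give $\|\zeta\|_{L^4}\leq C\sqrt{d/N}$.

Let $\mu=1/(Kr)$. The event $\zeta>\mu/4$ has probability at most $C\theta$, so by Cauchy-Schwarz it contributes at most $C\sqrt\theta\,rd$.

When $\zeta\leq\mu/4$, define $D'=2BB^\dagger/\mu$ and $X'=(0,0,\Tr D',D')\in T$. The support block of $\rho_0+X+X'$ is at least $\mu-\zeta-2\zeta^2/\mu\geq\mu/2$. Its Schur complement is therefore at least $D\geq0$, so $\rho_0+X+X'$ is a state. Using it as a trial point gives
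\[
\lambda_T-\lambda[Z]\leq6\sqrt N\,\|Z\|_*\nq{X'}+N\nq{X'}^2.
\]
Because $D'$ has rank at most $r$, we have $\nq{X'}^2\leq8vr\zeta^4/\mu^2$, and so $\E[N\nq{X'}^2]\leq Cv\theta\,rd$. This event thus contributes at most $C(\sqrt{v\theta}+v\theta)rd$. Finally, $v\leq2K$ for $r\geq2$, and $v=\log M\leq C\log(1/\theta)$ for $r=1$. In both cases $\sqrt{v\theta}+v\theta\leq C\omega$.
\end{proof}

\subsection{Computing $\expect{\lambda_{r,d}}$}

To pass from $\lambda_{r,d}$ to Equation~\eqref{eq:Lambda}, one replaces the GUE spectrum by the semicircle and exchanges a minimum with an expectation. This is the recipe of Refs.~\cite{SBK,ALMT}. We check that each step costs only an absolute constant, at every rank.

\begin{lem}
\label{lem:semi}
Let $F(z)=\E\Tr(G-z)_+^2$. Then $|F(z)-\bar F(z)|\leq C$ for all $n\geq1$ and $|z|\leq2\sqrt n$.
\end{lem}

\begin{proof}
The mean eigenvalue density is $h=\sum_{k<n}\psi_k^2$, where $\psi_k$ are the orthonormal Hermite functions for the weight $e^{-z^2/2}$. We use the classical identities \cite{HT,GT}
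\[
h'=-\sqrt n\,\psi_n\psi_{n-1},\qquad h'''+(4n-z^2)h'+zh=0,
\]
and the bound $|\psi_k(z)|\leq C\left(|4k+2-z^2|+(k+1)^{1/3}\right)^{-1/4}$ \cite{AW}. With $\varrho(z)=\sqrt{1-z^2/4n}$, they give $|h'|\leq C/\varrho$ for $|z|<2\sqrt n$.

Let $\cD=(4n-z^2)\partial_z^2+5z\partial_z-8$. Since $F'''=-2h$, the differential equation says that $(\cD F-2h')''=0$. Decay at $+\infty$ gives $\cD F=2h'$. The semicircle density satisfies the same differential equation without the term $h'''$, and integrating from $2\sqrt n$ gives $\cD\bar F=0$. Also
\[
\cD\varrho=-\frac{1+5z^2/4n}{\varrho}-8\varrho\leq-\frac1\varrho.
\]
So for large $C$, the functions $\pm(F-\bar F)-C\varrho$ have nonnegative image under $\cD$. They cannot have a positive interior maximum, because there $\cD$ would give a negative value.

It remains to bound $F-\bar F$ at the endpoints. This function is odd, since $F(z)+F(-z)=n^2+nz^2$ and likewise for $\bar F$. For $z\geq2\sqrt n$ we have $2h'=\cD F\leq10\sqrt n\,F'$, and integrating gives $F(2\sqrt n)\leq h(2\sqrt n)/(5\sqrt n)$. Because $h$ has total mass $n$, it is at most $\sqrt n/4$ somewhere in $[-2\sqrt n,2\sqrt n]$. Its variation on that interval is at most $C\int dz/\varrho\leq C\sqrt n$. Hence $F(2\sqrt n)\leq C$, while $\bar F(2\sqrt n)=0$.
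\end{proof}

\begin{lem}
\label{lem:mean}
For all $1\leq r<d$, $|\expect{\lambda_{r,d}}-\Lambda(r,d)|\leq C$. Also $rd\leq\Lambda\leq6rd$, and $\Lambda/(rd)\to6$ when $r/d\to0$.
\end{lem}

\begin{proof}
Let $z_*\in(0,2\sqrt n)$ be the minimizer in \eqref{eq:Lambda}, and put
\[
t_*=rz_*=-\bar F'(z_*)/2,\qquad \Delta=2\sqrt n-z_*,\qquad \nu=n^{1/4}\Delta^{3/2}.
\]
From the form of the semicircle density, $t_*\asymp\nu\Delta$. Likewise $\bar F''\leq C\nu$ and $\bar F\leq C\nu\Delta^2$ on $[z_*-\Delta,2\sqrt n]$. Either $\Delta\geq\sqrt n$, or $Cn^{1/4}\Delta^{5/2}\geq t_*\geq\sqrt n$. In both cases $\Delta,\nu\geq c$. The relation $\nu\Delta\leq Cr\sqrt n$ gives $\Delta/\sqrt n\leq C(r/n)^{2/5}$, and $\bar F(z_*)\leq\Delta t_*$. This proves the limit $6$. The upper bound on $\Lambda$ follows by taking $z=2\sqrt n$.

Taking $z=z_*$ in the definition of $\lambda_{\ker}$ gives $\E\lambda_{\ker}\leq1+rz_*^2+F(z_*)$. By Lemma~\ref{lem:semi}, it is now enough to show that $\E\lambda_{\ker}\geq rz_*^2+F(z_*)-C$.

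Let $L_j=\Tr(G-z_*)_+^j$ for $j=1,2$. Then $\E L_1=-F'(z_*)/2$. Since $F$ is convex, $F'(z_*)$ lies between its two difference quotients with step $c\nu^{-1/2}\leq\Delta$. So Lemma~\ref{lem:semi} gives $|\E L_1-t_*|\leq C\sqrt\nu$. The Poincar\'e inequality gives $\|\Tr(G-z)_+^2\|_{L^2}\leq C(1+F(z))$. Moreover, $\|\nabla L_1\|^2$ is the number of eigenvalues above $z_*$, which is at most $\Delta^{-2}\Tr(G-z_*+\Delta)_+^2$. Applying the Poincar\'e inequality again, we get
\begin{equation}
\label{eq:L}
\|L_2\|_{L^2}\leq C\nu\Delta^2,\qquad \|L_1-t_*\|_{L^4}\leq C\sqrt\nu.
\end{equation}

If $L_1>0$, insert $D=(t_*/L_1)(G-z_*)_+$ in \eqref{eq:primal} and average over $\xi$. The result is $rz_*^2+L_2-L_2(L_1-t_*)^2/L_1^2$. Treating $L_1\geq t_*/2$ and $L_1<t_*/2$ separately, and using $L_2\leq L_1^2$ in the latter case, we find
\[
\E[\lambda_{\ker}\,|\,G]\geq rz_*^2+L_2-\frac{4L_2(L_1-t_*)^2+4(L_1-t_*)^4}{t_*^2}.
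\]
This also holds when $L_1=0$, since the right side is then negative. By \eqref{eq:L}, the fraction has expectation at most $C(\nu^2\Delta^2+\nu^2)/(\nu\Delta)^2\leq C$.
\end{proof}

\subsection{Complete Proof of Theorem~\ref{thm:main}}

If $N\geq C_0rd$, Equation~\eqref{eq:main} follows from Lemmas~\ref{lem:gauss} and~\ref{lem:curv}. Otherwise $\omega\geq c$, and any coupling works, by Lemmas~\ref{lem:tail} and~\ref{lem:mean}. The first bound in \eqref{eq:mean} follows from \eqref{eq:main} and Lemma~\ref{lem:mean}. For the second, Lemma~\ref{lem:cone} shows that $\sqrt{\lambda_{r,d}}$ is the length of a standard Gaussian vector projected onto a convex cone. That length is a $1$-Lipschitz function, so the Poincar\'e inequality gives $\operatorname{Var}\lambda_{r,d}\leq Crd$. Dividing by $\Lambda\geq rd$ completes the proof. \qed

\section{Comparison to Smaller Sample Sizes}
\label{sec:small}

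This section proves Theorem~\ref{thm:small}.

\subsection{An Upper Bound at Every Rank}

Let $\hat\Sigma=N^{-1}\sum_ig_ig_i^\dagger$. For any state $\rho$, concavity of the logarithm gives $\sum_i\log g_i^\dagger\rho g_i\leq N\log\op{\hat\Sigma}$. Also $\E\log q=\E_0[q\log q]\geq0$. Therefore $\expect\lambda\leq2N\log\E\op{\hat\Sigma}$.

The vector $g$ has covariance $\Id+\rho_0$, and we saw in Lemma~\ref{lem:tail} that it is subgaussian with an absolute constant. The standard bound on sample covariance matrices \cite{Vershynin} gives
\[
\E\op{\hat\Sigma}\leq1+p_1+C\left(\sqrt{d/N}+d/N\right)\leq(1+p_1)\left(1+C\sqrt{d/N}\right)^2.
\]
Taking logarithms proves part (a). \qed

\subsection{The Phase Transition}

Put $b_j=p_j\sqrt{N/d}$. By Lemma~\ref{lem:tail}, $\lambda/(rd)$ is uniformly integrable, so convergence in probability suffices. Passing to subsequences, we may assume that $\theta=r^2d/N$ has a limit in $[0,\infty]$. If the limit is $0$, then $\min_jb_j\to\infty$, and part (b) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:mean}. If it is $\infty$, then $\max_jb_j\to0$, and part (b) follows from part (a). So assume that the limit is finite and positive. Then the $b_j$ are bounded and $\omega_0\to0$. Below, $o(\cdot)$ is meant in probability.

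\subsubsection{Reduction to an Eigenvalue Problem}

Lemma~\ref{lem:gauss} gives $\lambda=\lambda[Z]+o(rd)$. Under $\E_0$ we have $\|1/q\|_{L^4}\leq C$ for $r\geq5$, and $\|q-1\|_{L^4}\leq C\|\rho_0\|\to0$. By H\"older's inequality, $Q(X)=(1+o(1))\|X\|^2$ uniformly on $V$. Regard $Q$ as an operator, and set $Z_0(X)=Z(Q^{-1/2}X)$. This is a Gaussian form with variance $\|X\|^2$, and $\|Z-Z_0\|_*=o(\sqrt{rd})$ by \eqref{eq:gausstail}. The maximizers for both $(Z,Q)$ and $(Z_0,\|\cdot\|^2)$ have $N\|X\|^2=O(rd)$ in probability. So exchanging one pair for the other changes the maximum by $o(rd)$.

On matrices, $Z_0(X)$ is distributed as $\Tr G_dX$, where $G_d$ is $\mathrm{GUE}(d)$. Let $\Xi=\sqrt{N/d}\,\rho_0$ and $Y=\Xi+G_d/\sqrt d$. Rescale the state by $\sqrt{N/d}$, and introduce a Lagrange multiplier $z$ for its trace. The maximum, divided by $d$, becomes
\begin{equation}
\label{eq:dual}
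\min_z\left\{\Tr(Y-z)_+^2+2z\Tr\Xi\right\}-\|\Xi\|^2-2\Tr(G_d\Xi)/\sqrt d.
\end{equation}
The last term has variance $O(r/d)$ and can be dropped.

\subsubsection{Locating the Eigenvalues}

The eigenvalues $y_1\geq y_2\geq\cdots$ of $Y$ undergo the transition discovered by Baik, Ben Arous and P\'ech\'e \cite{BBP,Peche}. We include the usual short argument, because our perturbation has growing rank. Let $\vartheta(b)=b+1/b$ for $b\geq1$, and $\vartheta(b)=2$ for $b\leq1$.

The kernel block $Y_{22}$ has a limiting semicircle spectrum on $[-2,2]$, and its norm tends to $2$. By interlacing, for any fixed $z<2$ a positive fraction of the eigenvalues of $Y$ exceed $z$.

For fixed $z>2$, with probability tending to one, the number of eigenvalues above $z$ equals the number of positive eigenvalues of the Schur complement
\[
Y_{11}-z+Y_{12}(z-Y_{22})^{-1}Y_{21}=\Xi-\tfrac12\left(z+\sqrt{z^2-4}\right)+o(1).
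\]
The error is in operator norm. To obtain it, use $\op{Y_{11}-\Xi}=O(\sqrt{r/d})$, apply \eqref{eq:wishart} with $r$ rows conditionally on $Y_{22}$, and use $d^{-1}\Tr(z-Y_{22})^{-1}\to(z-\sqrt{z^2-4})/2$. Now $b>(z+\sqrt{z^2-4})/2$ is equivalent to $\vartheta(b)>z$. Applying these two observations on a finite grid of values of $z$, we conclude that
\[
\max_{j\leq r}|y_j-\vartheta(b_j)|=o(1),\qquad y_{r+1}=2+o(1).
\]

\subsubsection{Expression for $\lambda$}

The minimizer in \eqref{eq:dual} solves $\Tr(Y-z)_+=\sum_jb_j$. For fixed $z<2$, the left side is of order $d\gg r$. For fixed $z>2$, with probability tending to one it is at most $\sum_j(\vartheta(b_j)-2)<\sum_jb_j$. So the minimizer tends to $2$. Keeping only the top $r$ eigenvalues gives a lower bound on the minimum, and evaluating at a fixed $z$ slightly above $2$ gives a matching upper bound. Hence
\[
\frac\lambda d=\sum_{j=1}^r\left[(\vartheta(b_j)-2)^2+4b_j-b_j^2\right]+o(r)=\sum_{j=1}^r\phi(b_j)+o(r).
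\]
This proves part (b). \qed

\section{Conclusions and Discussion}

The formula of Scholten and Blume-Kohout holds well beyond the setting in which it was derived. With its threshold $z$ computed exactly, it describes the uniform POVM at every rank $r<d$, despite the anisotropy of the Fisher information and its divergence at pure states. It needs $N\gg r^2d$ samples, which is the same scale needed to estimate a rank-$r$ state in trace distance by nonadaptive single-copy measurements \cite{KRT,Haah}. In the setting of Theorem~\ref{thm:small}(b), an eigenvalue contributes its full $6d$ only when it is far above the noise level $\sqrt{d/N}$. At the noise level it contributes half as much.

These results apply to model selection. Suppose the uniform POVM is measured in dimension $d'$, and $\rho_0$ is supported in a subspace of dimension $d$, with $r<d<d'$. The corresponding $d$ coordinates of $g$ have exactly the distribution studied here. So under the hypotheses of Theorem~\ref{thm:main} for $d'$, the statistic comparing $\M_d$ with $\M_{d'}$ has mean $\Lambda(r,d')-\Lambda(r,d)+O(1+\omega rd')$, with $\omega$ evaluated at $d'$.

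Several questions remain. Our constants depend on $K$ and are not explicit, and we have not optimized the exponents in $\omega_0$. In particular, we have not shown that logarithmically slow convergence at pure states is necessary. When $r$ and $N/d$ are both fixed, we have bounds on $\lambda/d$ but not its limit. Finally, our proofs use the Gaussian structure of the uniform POVM. They do not cover heterodyne or Pauli measurements, and the example after Lemma~\ref{lem:fisher} shows that no single formula can cover every POVM.

\end{document}
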